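# A SHORT PROOF OF THE GRADIENT FORMULA FOR COEFFICIENT CONTROL OF A QUASILINEAR ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Tagiyev's theorem on the continuous differentiability and the gradient of an integral cost. The state solves a three-dimensional elliptic equation with a monotone Lipschitz nonlinearity, and the controls enter both the leading coefficients and the nonlinearity. One exact identity and one passage to the limit give differentiability and continuity of the gradient together. No second derivatives of solutions are used. Under Tagiyev's growth and differentiability conditions on the data, the theorem and the resulting variational inequality therefore hold in every bounded Lipschitz domain. For his domains and under his weak continuity conditions, we also shorten the proof that optimal controls exist.

Tagiyev [1] proved that the cost in the problem stated below is continuously differentiable, computed its gradient, and deduced a necessary condition of optimality (Theorems 4 and 5 of [1]). Related problems are treated in [2, 3]. The proof in [1] uses $W_2^2$ estimates for the state, the adjoint state and their increments. It then estimates two remainders and proves continuity of the gradient separately. For a linear equation, the recent paper [4] differentiates the state with respect to the coefficient in Lebesgue norms, using higher integrability of gradients.

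Here the increment of the cost is written exactly as
$$J(\tilde\vartheta)-J(\vartheta)=D(\vartheta,\tilde\vartheta)[\tilde\vartheta-\vartheta],$$
and the linear functional $D$ is shown to be continuous at the diagonal. There is no remainder to estimate, and the state is never differentiated with respect to the control. The regularity theory is replaced by testing the equation with $(z-t)_+$ and $z\eta^2$. Apart from basic facts on integration and Sobolev spaces, the proof uses only the Riesz theorem and the contraction principle.

The individual devices are known. The exact identity comes from Sturm's averaged adjoint equation [5, 6]. A similar "quasi-adjoint state", an idea attributed to Serovaiskii, is used for coefficient control in [7]. Reading differentiability as continuity of a slope is due to Carathéodory, see [8]. The two test functions are those of Stampacchia [9] and Caccioppoli, and the contraction argument is Zarantonello's. Lemma 2 uses the gluing argument familiar from Krasnosel'skii's theory of superposition operators [10]. Our contribution is to combine them into a proof of the full theorem that needs no regularity theory.

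**1. Formulation of the problem.** Let $\Omega\subset R^3$ be a bounded Lipschitz domain. Put $W=W_2^1(\Omega)$ and $W_0=\overset{\circ}{W}{}_2^1(\Omega)$. We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$, $\|\cdot\|_*$ for the norm dual to that of $W_0$, and
$$(z,\eta)=\int_\Omega z\eta\,dx,\qquad a_k(z,\eta)=\sum_{i=1}^3\int_\Omega k_i z_{x_i}\eta_{x_i}\,dx .$$
Constants $M$ depend only on the fixed data of the problem.

Fix $m_i>3$, $0<\nu_i\le\mu_i$, $d_j^{(i)}>0$ and an interval $G=[q_0,q_1]$. Set
$$\nu=\min\nu_i,\quad \mu=\max\mu_i,\quad U=\prod_{i=1}^3[\nu_i,\mu_i]\times G,\quad Q=\{q\in L_2(\Omega):q(x)\in G\text{ a.e.}\}.$$
The controls $\vartheta=(k,q)=(k_1,k_2,k_3,q)$ range over the convex set
$$V=\Big\{\vartheta\in B:\ \nu_i\le k_i\le\mu_i,\ \|(k_i)_{x_j}\|_{m_i}\le d_j^{(i)},\ q\in Q\Big\},\qquad B=\prod_{i=1}^3W^1_{m_i}(\Omega)\times L_2(\Omega).$$
Convergence in $V$ means convergence in the norm of $B$, unless it is called weak. It implies uniform convergence of $k$, because $m_i>3$.

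Given $f_0\in L_2(\Omega)$, the state $u=u(\vartheta)\in W_0$ is the weak solution of $-\sum(k_iu_{x_i})_{x_i}+f(x,u,q)=f_0$, that is,
$$a_k(u,\eta)+(f(u,q)-f_0,\eta)=0\qquad\forall\eta\in W_0. \tag{1}$$
The argument $x$ is usually omitted. The problem is to minimize over $V$ the functional
$$J(\vartheta)=\int_\Omega F(x,u,\nabla u,\vartheta)\,dx. \tag{2}$$
Here $f(x,u,q)$ and $F(x,u,p,\vartheta)$ are Carathéodory functions on $\Omega\times R\times G$ and $\Omega\times R\times R^3\times U$. With $W^2_{2,0}=W_2^2(\Omega)\cap W_0$, the conditions of [1] are as follows.

1) $f$ is nondecreasing and Lipschitz in $u$, with a constant $L$ independent of $x$ and $q$.

2) There are $c>0$, $r\in[2,6)$ and, for each $h>0$, a function $a_h\in L_1(\Omega)$ such that $|F|\le a_h(x)+c|p|^r$ when $|u|\le h$.

3) For each $u\in W^2_{2,0}$, the map $q\mapsto f(u,q)$ from $Q$ to $L_2(\Omega)$ preserves weak convergence.

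4) The map $(u,\vartheta)\mapsto F(u,\nabla u,\vartheta)$ takes weakly convergent sequences of $W^2_{2,0}\times V$ to sequences converging in $L_1(\Omega)$ to its value at the limit.

5) The derivatives $f_u,f_q$ exist, are Carathéodory functions, and generate continuous operators $L_\infty(\Omega)\times Q\to L_2(\Omega)$. For each $h$ there is a constant $C_h$ with $|f_q|\le C_h$ when $|u|\le h$.

6) $F$ is independent of $p$. The derivatives $F_u,F_{k_i},F_q$ exist, are Carathéodory functions, and generate continuous operators $L_\infty(\Omega)\times V\to L_2(\Omega)$.

A bound on $f_u$ is also assumed in [1], but 1) already gives $0\le f_u\le L$. For the gradient theorem we replace 3) and 4) by the weaker condition

0) $\sup_{q\in Q}\|f(0,q)\|_2<\infty$.

It follows from 3) with $u=0$, since $Q$ is weakly compact.

**2. Well-posedness of the problem.** One lemma serves for both the state and the adjoint state.

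**Lemma 1.** *Let $k_i$ be measurable with $\nu\le k_i\le\mu$. Let $N(x,s)$ be a Carathéodory function, nondecreasing and $L$-Lipschitz in $s$, with $\gamma=\|N(\cdot,0)\|_2<\infty$. Then exactly one $z\in W_0$ satisfies*
$$a_k(z,\eta)+(N(z),\eta)=0\qquad\forall\eta\in W_0, \tag{3}$$
*and*
$$\|z\|_\infty\le M\gamma,\qquad \|\eta\nabla z\|_2\le M\gamma\|\eta\|_W\quad\forall\eta\in W. \tag{4}$$
*If $\tilde z$ corresponds to another such pair $\tilde k,\tilde N$, then*
$$\|\tilde z-z\|_W\le M\big(\gamma\|\tilde k-k\|_\infty+\|\tilde N(z)-N(z)\|_*\big). \tag{5}$$

**Proof.** By the Riesz theorem, the left side of (3) defines an operator $A:W_0\to W_0$. It is strongly monotone and Lipschitz, so $I-\tau A$ is a contraction for small $\tau>0$. This gives existence and uniqueness. If $\gamma=0$, then $z=0$, so in proving (4) we assume $\gamma>0$.

Monotonicity gives $-N(x,s)s\le|N(x,0)||s|$. For $t\ge0$, test (3) with $w=(z-t)_+$, and let $\sigma(t)$ be the measure of $\{z>t\}$. The Sobolev and Hölder inequalities give
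$$\|w\|_6^2\le M\|\nabla w\|_2^2\le M\gamma\|w\|_6\,\sigma(t)^{1/3}.$$
Hence, with a fixed constant $M_1$,
$$y(t):=\int_t^\infty\sigma(s)\,ds=\|w\|_1\le\|w\|_6\,\sigma(t)^{5/6}\le M_1\gamma\,\sigma(t)^{7/6}.$$
Since $y'=-\sigma$, we have $(y^{1/7})'\le-\frac17(M_1\gamma)^{-6/7}$ almost everywhere on $\{y>0\}$. Also $y(0)\le M_1\gamma|\Omega|^{7/6}$. Thus $y$ vanishes at $t=7M_1\gamma|\Omega|^{1/6}$, and this number bounds $z$ from above. The same argument applies to $-z$.

Next, for $\eta\in C^1(\overline\Omega)$, test (3) with $z\eta^2$:
$$\nu\|\eta\nabla z\|_2^2\le\|z\|_\infty\big(\gamma\|\eta\|_4^2+2\mu\|\eta\nabla z\|_2\|\nabla\eta\|_2\big).$$
For $X=\|\eta\nabla z\|_2$ and $Y=\gamma\|\eta\|_W$ this yields $X^2\le M(Y^2+XY)$, so $X\le MY$. Density and Fatou's lemma extend the inequality to all $\eta\in W$. Taking $\eta=1$ gives $\|\nabla z\|_2\le M\gamma$.

Finally, subtract the two equations and test with $w=\tilde z-z$:
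$$a_{\tilde k}(w,w)+(\tilde N(\tilde z)-\tilde N(z),w)=-a_{\tilde k-k}(z,w)-(\tilde N(z)-N(z),w).$$
The second term on the left is nonnegative, and (5) follows. ∎

**Theorem 1.** *Under conditions 0) and 1), each $\vartheta\in V$ has a unique state $u$. For $\eta\in W$ and $\tilde\vartheta\in V$,*
$$\|u\|_\infty\le M,\qquad\|\eta\nabla u\|_2\le M\|\eta\|_W, \tag{6}$$
$$\|u(\tilde\vartheta)-u\|_W\le M\big(\|\tilde k-k\|_\infty+\|f(u,\tilde q)-f(u,q)\|_*\big). \tag{7}$$

**Proof.** Apply Lemma 1 with $N(x,s)=f(x,s,q(x))-f_0(x)$. By 0), $\gamma$ is bounded on $V$. ∎

Estimate (7) also gives the existence theorem [1, Theorem 2], which is not used in Section 3. Conditions 3) and 4) are phrased in $W^2_{2,0}$, so for this theorem alone we need a classical linear result [11, Ch. III].

(R) Let $\Omega$ be a ball, a spherical shell, a parallelepiped, or the image of one of these under a $C^2$ diffeomorphism of the closures. If $(k,q)\in V$, $g\in L_2(\Omega)$ and $z\in W_0$ satisfies $a_k(z,\eta)=(g,\eta)$ for all $\eta\in W_0$, then $z\in W^2_{2,0}$ and $\|z\|_{W_2^2}\le M\|g\|_2$.

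**Theorem 2.** *Let $\Omega$ be as in (R), and assume 1)–4). Then $J$ is weakly continuous on $V$. Its minimizers form a nonempty weakly compact set, which every minimizing sequence approaches in the weak topology of $B$.*

**Proof.** By (R) with $g=f_0-f(u,q)$, the states are bounded in $W^2_{2,0}$. Let $\vartheta_n\to\vartheta$ weakly in $V$, and put $u=u(\vartheta)$. The embeddings $W^1_{m_i}(\Omega)\subset C(\overline\Omega)$ and $L_2(\Omega)\subset W_0^*$ are compact, so 3) and (7) give $u(\vartheta_n)\to u$ in $W$. Being bounded, the states also converge weakly in $W^2_{2,0}$, and 4) gives $J(\vartheta_n)\to J(\vartheta)$.

The set $V$ is closed, bounded and convex in a separable reflexive space, so its weak topology is compact and metrizable. The remaining assertions hold for any continuous function on a compact metric space. ∎

**3. Differentiability of the functional and a necessary condition of optimality.** From now on $\Omega$ is again any bounded Lipschitz domain. Conditions 5) and 6) refer to uniform convergence of $u$. We first show that bounded convergence in $L_2$ is enough.

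**Lemma 2.** *Let a Carathéodory function $\Phi$ generate a continuous operator $L_\infty(\Omega)\times V\to L_2(\Omega)$. If $\vartheta_n\to\vartheta$ in $V$, $u_n\to u$ in $L_2(\Omega)$ and $\sup\|u_n\|_\infty<\infty$, then $\Phi(u_n,\vartheta_n)\to\Phi(u,\vartheta)$ in $L_2(\Omega)$.*

**Proof.** The sets $E_n=\{|u_n-u|>\|u_n-u\|_2^{1/2}\}$ satisfy $|E_n|\le\|u_n-u\|_2\to0$. Replacing $u_n$ by $u$ on $E_n$ gives a sequence converging in $L_\infty$, to which the hypothesis applies. So it suffices to prove that $\|\Phi(u_n,\vartheta_n)\|_{L_2(E_n)}\to0$.

Suppose these norms exceed some $\varepsilon>0$ along a subsequence. By absolute continuity of the integral, we can thin it out and renumber so that they still exceed $\varepsilon$ on the disjoint sets $S_n=E_n\setminus\bigcup_{j>n}E_j$. Let $w=u_n$ on $S_n$ for each $n$, and $w=0$ elsewhere. Then $w\in L_\infty(\Omega)$, and
$$\varepsilon<\|\Phi(w,\vartheta_n)\|_{L_2(S_n)}\le\|\Phi(w,\vartheta_n)-\Phi(w,\vartheta)\|_2+\|\Phi(w,\vartheta)\|_{L_2(S_n)}\to0,$$
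a contradiction. ∎

Following [1], define the adjoint state $\psi\in W_0$ and the functions $\psi_1,\psi_2,\psi_3\in W$ by
$$a_k(\psi,\eta)+(f_u\psi+F_u,\eta)=0\qquad\forall\eta\in W_0, \tag{8}$$
$$\int_\Omega(\nabla\psi_i\cdot\nabla\eta+\psi_i\eta)\,dx=(u_{x_i}\psi_{x_i}+F_{k_i},\eta)\qquad\forall\eta\in W. \tag{9}$$
The derivatives of $f$ and $F$ are evaluated at $(u(\vartheta),\vartheta)$. Let $H$ be the Hilbert space $W^3\times L_2(\Omega)$. Since $B\subset H$ continuously, the scalar product of $H$ embeds $H$ continuously in $B^*$. This is the pairing in which the gradient is written in [1, formula (35)].

**Theorem 3.** *Assume 0), 1), 2), 5), 6); in particular, conditions 1)–6) suffice. Then (8) and (9) are uniquely solvable, and $J$ is continuously Fréchet differentiable on $V$ with gradient*
$$J'(\vartheta)=(\psi_1,\psi_2,\psi_3,\ f_q\psi+F_q). \tag{10}$$
*More precisely, $J'$ is continuous from $V$ to $H$, hence to $B^*$, and*
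$$J(\tilde\vartheta)-J(\vartheta)=(J'(\vartheta),\tilde\vartheta-\vartheta)_H+o(\|\tilde\vartheta-\vartheta\|_B)\quad\text{as }\tilde\vartheta\to\vartheta\text{ in }V. \tag{11}$$

**Proof.** The functional $J$ is finite by 2), 6) and (6).

*The exact increment.* Take $\vartheta,\tilde\vartheta\in V$ with states $u,\tilde u$, and put $\delta\vartheta=\tilde\vartheta-\vartheta$, $\delta u=\tilde u-u$. For each $\Phi\in\{f_u,f_q,F_u,F_{k_i},F_q\}$ set
$$\bar\Phi=\int_0^1\Phi(u+t\,\delta u,\ \vartheta+t\,\delta\vartheta)\,dt .$$
The integrand is continuous in $t$ with values in $L_2(\Omega)$, so $\bar\Phi\in L_2(\Omega)$. Moreover $0\le\bar f_u\le L$, and $|\bar f_q|\le M$ by 5) and (6). The Newton–Leibniz formula, applied for almost every $x$ in (1) and (2), gives
$$a_{\tilde k}(\delta u,\eta)+(\bar f_u\delta u,\eta)=-a_{\delta k}(u,\eta)-(\bar f_q\delta q,\eta)\qquad\forall\eta\in W_0, \tag{12}$$
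$$J(\tilde\vartheta)-J(\vartheta)=(\bar F_u,\delta u)+\sum_{i=1}^3(\bar F_{k_i},\delta k_i)+(\bar F_q,\delta q). \tag{13}$$
Lemma 1 with $N(s)=\bar f_us+\bar F_u$ provides a unique $\bar\psi\in W_0$ such that
$$a_{\tilde k}(\bar\psi,\eta)+(\bar f_u\bar\psi,\eta)=-(\bar F_u,\eta)\qquad\forall\eta\in W_0. \tag{14}$$
Put $\eta=\bar\psi$ in (12) and $\eta=\delta u$ in (14). The left sides coincide, so
$$(\bar F_u,\delta u)=a_{\delta k}(u,\bar\psi)+(\bar f_q\bar\psi,\delta q).$$
Thus (13) becomes
$$J(\tilde\vartheta)-J(\vartheta)=D(\vartheta,\tilde\vartheta)[\delta\vartheta], \tag{15}$$
where, for $\zeta=(\zeta_1,\dots,\zeta_4)\in H$,
$$D(\vartheta,\tilde\vartheta)[\zeta]=\sum_{i=1}^3(u_{x_i}\bar\psi_{x_i}+\bar F_{k_i},\zeta_i)+(\bar f_q\bar\psi+\bar F_q,\zeta_4).$$
This functional is bounded on $H$, because $\|\zeta_i\nabla u\|_2\le M\|\zeta_i\|_W$ by (6).

For $\tilde\vartheta=\vartheta$, equation (14) is (8). The Riesz theorem now shows that (9) is uniquely solvable and that (10) is the element of $H$ representing $D(\vartheta,\vartheta)$.

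*The passage to the limit.* Let both $\vartheta$ and $\tilde\vartheta$ tend to $\vartheta^\circ$ in $V$, and mark all quantities belonging to $\vartheta^\circ$ with a circle. We claim that
$$D(\vartheta,\tilde\vartheta)\to D(\vartheta^\circ,\vartheta^\circ)\quad\text{in }H^*. \tag{16}$$
By (7) and the bound on $f_q$, both $u$ and $\tilde u$ tend to $u^\circ$ in $W$. They are uniformly bounded by (6). Lemma 2 therefore applies to $(u+t\,\delta u,\vartheta+t\,\delta\vartheta)$ along any sequence of such pairs and any sequence of values $t\in[0,1]$. The convergence it gives is thus uniform in $t$, and $\bar\Phi\to\Phi^\circ$ in $L_2(\Omega)$ for each $\Phi$.

The function $\psi^\circ$ is bounded by (4). So (5), with $z=\psi^\circ$ and $\tilde z=\bar\psi$, gives
$$\|\bar\psi-\psi^\circ\|_W\le M\big(\|F_u^\circ\|_2\|\tilde k-k^\circ\|_\infty+\|(\bar f_u-f_u^\circ)\psi^\circ+\bar F_u-F_u^\circ\|_2\big)\to0 .$$
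It remains to treat the two products in $D$. For the first,
$$\|\bar f_q\bar\psi-f_q^\circ\psi^\circ\|_2\le M\|\bar\psi-\psi^\circ\|_2+\|\psi^\circ\|_\infty\|\bar f_q-f_q^\circ\|_2\to0 .$$
For the second,
$$|(u_{x_i}\bar\psi_{x_i}-u^\circ_{x_i}\psi^\circ_{x_i},\eta)|\le\|\eta\nabla u\|_2\|\bar\psi-\psi^\circ\|_W+\|\eta\nabla\psi^\circ\|_2\|u-u^\circ\|_W ,$$
which tends to zero uniformly over $\|\eta\|_W\le1$, by (6) and (4). This proves (16).

Taking $\vartheta=\vartheta^\circ$ in (15) and (16) gives (11). Taking $\tilde\vartheta=\vartheta$ in (16) gives the continuity of $J'$. ∎

**Remark.** In the domains of [1], a reader who accepts (R), as [1] does, may skip Lemma 2 and the proof of (4). The energy estimate and (R) bound the states and $\psi^\circ$ in $W_2^2(\Omega)$. This space embeds compactly in $C(\overline\Omega)$, so the states converge uniformly, and $\|\eta\nabla z\|_2\le\|\eta\|_6\|\nabla z\|_3\le M\|\eta\|_W\|z\|_{W_2^2}$.

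**Theorem 4.** *Under the assumptions of Theorem 3, let $\vartheta_*=(k_*,q_*)$ minimize $J$ on $V$, and let $u_*,\psi_*,\psi_{i*}$ be the corresponding solutions of (1), (8), (9). Then every $\vartheta=(k,q)\in V$ satisfies*
$$\int_\Omega\Big\{\sum_{i=1}^3\big[\psi_{i*}(k_i-k_{i*})+\nabla\psi_{i*}\cdot\nabla(k_i-k_{i*})\big]+\big[f_q(u_*,q_*)\psi_*+F_q(u_*,\vartheta_*)\big](q-q_*)\Big\}dx\ge0 .$$

**Proof.** Since $V$ is convex, $J(\vartheta_*+t(\vartheta-\vartheta_*))-J(\vartheta_*)\ge0$ for $0<t\le1$. Divide by $t$ and let $t\to0$. By (11), $(J'(\vartheta_*),\vartheta-\vartheta_*)_H\ge0$, which is the stated inequality. ∎

**References**

[1]. Tagiyev R.K. *On optimal control for processes described by quasilinear elliptic equations.* Revised version of February 10, 2004.

[2]. Tagiyev R.K. *Optimal control of the coefficients of quasilinear elliptic equation.* Autom. Remote Control, 2010, v.71, No9, pp.1757-1769.

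[3]. Iskenderov A.D., Tagiyev R.K. *Optimal control problem with controls in coefficients of quasilinear elliptic equation.* Eurasian J. Math. Comput. Appl., 2013, v.1, No2, pp.21-38.

[4]. Alalabi A., Bociu L., Manns P. *Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$.* arXiv:2606.17788, 2026.

[5]. Sturm K. *Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption.* SIAM J. Control Optim., 2015, v.53, pp.2017-2039.

[6]. Laurain A., Sturm K. *Distributed shape derivative via averaged adjoint method and applications.* arXiv:1509.01816, 2015.

[7]. Kogut P.I., Kupenko O.P., Leugering G. *Optimal control in matrix-valued coefficients for nonlinear monotone problems: optimality conditions I, II.* Z. Anal. Anwend., 2015, v.34, pp.85-108, 199-219.

[8]. Arora S., Browne H., Daners D. *An alternative approach to Fréchet derivatives.* J. Aust. Math. Soc., published online 2020.

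[9]. Stampacchia G. *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus.* Ann. Inst. Fourier, 1965, v.15, pp.189-258.

[10]. Krasnosel'skii M.A., Zabreyko P.P., Pustyl'nik E.I., Sobolevskii P.E. *Integral operators in spaces of summable functions.* M.: "Nauka", 1966. (Russian)

[11]. Ladyzhenskaya O.A., Ural'tseva N.N. *Linear and quasilinear equations of elliptic type.* M.: "Nauka", 1973. (Russian)
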